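# Three Nodes Moving on a Large Circle: The Exact Asymptotic Speed of a Relayed Message

Claude

*Autonomous unpublished manuscript*

**Abstract.** Three independent walkers move on a discrete or continuous circle, reversing at random times, and relay a message clockwise. The message is handed over when its carrier, moving counter-clockwise, meets a walker moving clockwise. Cheliotis, Kontoyiannis, Loulakis and Toumpis computed its speed for two walkers. We show that, as the circle grows, the message is present at a limiting fraction $1/\sqrt3$ of all meetings, and that the third walker multiplies both the speed and the rate of handovers by a factor tending to $\sqrt3$. For simple random walks on an odd number $N$ of sites, the square of this factor lies between $3-5/N^2$ and $3$. On the continuous circle we also find the limiting constants when handovers fail independently with a fixed probability. The constants come from Cauchy's theorem, applied to a boundary value problem in an equilateral triangle.

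## 1 Introduction

Suppose that three mobile nodes wander around a long circular track, and that one of them holds a message which should travel clockwise. Whenever the holder meets another node going the opposite way, the message leaves with the one heading clockwise. A meeting between the other two nodes is wasted. What fraction of the meetings does the message attend? And how much faster does it travel than it would with only two nodes?

This model of a delay-tolerant network was introduced by Cheliotis, Kontoyiannis, Loulakis and Toumpis [3]. They defined it for any number of walkers and solved it for two, where no meeting is wasted. On a circle of $N$ sites with reversal probability $\epsilon$, and on a circle of length $N$ with walker speed $v$ and reversal rate $r$, they found the message speeds
$$s_2=\frac{1-\epsilon}{2(1+\epsilon(N-2))}\qquad\text{and}\qquad s_2=\frac{v^2}{2v+rN},\tag{1}$$
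respectively. For related models with more walkers, the available results include simulations [13], broadcasting times on cycles up to logarithmic factors [6], and linear growth of an infection in an infinite population [8]. We know of no earlier exact constant for three walkers.

Two guesses suggest themselves. A third walker triples the number of meetings. If the message attended two thirds of them, its speed on a large circle would double. On the other hand, the physics literature on infection fronts in one dimension gives a low-density speed equal to the density times the diffusion constant [14]. That rule agrees with (1) for large $N$, and it predicts a gain of $3/2$.

In this work we show that both guesses are wrong. Theorem 3.1 in Section 3.1 states that, on the discrete circle, as $N\to\infty$ with $\epsilon$ fixed, the fraction of meetings attended tends to $1/\sqrt3$ and the gain tends to $\sqrt3$. For $\epsilon=1/2$, Theorem 3.2 adds an explicit error bound, valid for every odd $N\ge3$.

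Section 3.2 treats the continuous circle, where we let each transmission succeed only with probability $q\in(0,1]$. Theorem 3.4 shows that, as $N\to\infty$ with $v,r,q$ fixed,
$$s_3\sim\frac{\sqrt3\,q}{\sqrt{3-3q+q^2}}\cdot\frac{v^2}{rN}.$$
A by-product is Corollary 3.5: reflecting Brownian motion in a smooth Jordan domain tours three arcs that partition the boundary in a long-run average time of exactly twice the area.

The proofs are given in Section 4. On a large circle, the gaps between the walkers perform a reflecting Brownian motion in an equilateral triangle. Given the gaps, the law of the carrier is described by three harmonic functions, coupled along the sides. We do not compute them. Instead we observe that they trace out a triangle, that their harmonic conjugates trace out another, and that the two triangles have the same area.

Several ingredients are borrowed. The reduction of particles on a circle to a triangle is classical, see, e.g., [4], and Majumdar and Bray [10] used conformal maps for a different three-walker problem. We locate the message by coupling from the past [11]. Obtaining a square root from planar duality goes back to Keller [7] and Dykhne [5], and triples of harmonic functions with threefold symmetry are central to Smirnov's proof of Cardy's formula [12]. The update rule for the rank of the message is akin to Lam's reduced random walk [9], although there the updates are independent. Our argument is planar, and it gives no formula for four or more walkers.

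## 2 Models and Problem Statement

There are $m\in\{2,3\}$ independent walkers. Walker $j$ has position $X_t(j)$ and direction $D_t(j)=\pm1$, where $+1$ means clockwise. The carrier of the message is $I_t$, and $\Phi_t=(X_t,D_t,I_t)$. Two walkers *meet* at time $t$ if they have the same position and opposite directions. The message *attends* the meeting if one of the two carries it.

### 2.1 Walkers on the discrete circle

Positions lie in $\mathbb Z/N\mathbb Z$, with $N\ge3$ odd. At each step $X_{t+1}(j)=X_t(j)+D_t(j)$, after which each direction is reversed independently with probability $\epsilon\in(0,1)$. If the carrier now points counter-clockwise and shares its site with walkers pointing clockwise, the message jumps to one of them, chosen uniformly. As in [3], the state is recorded after this jump.

From any state the walkers can gather at site $0$ with only walker 1 pointing clockwise. Hence the finite chain $\{\Phi_t\}$ has a unique invariant law $\pi$. Under $\pi$, the pair $(X_t,D_t)$ is uniform.

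### 2.2 Walkers on the continuous circle

Positions lie in $\mathbb R/N\mathbb Z$, with $N>0$. Each walker moves at speed $v$ and reverses at the points of its own Poisson process of rate $r$. When a counter-clockwise carrier meets another walker, it attempts a transmission. Attempts succeed independently with probability $q\in(0,1]$, and after a failure the carrier keeps the message. Paths are right-continuous. The model of [3] is the case $q=1$. The following is proved in the Appendix.

**Proposition 2.1.** *The process $\{\Phi_t\}$ has a unique invariant law $\pi$, under which $(X_t,D_t)$ is uniform. From any initial state, the time average of $D_t(I_t)$ converges a.s. to its mean under $\pi$. The same holds for the numbers of jumps, meetings and attended meetings per unit time.*

In both models we study three quantities:

1. the *speed* $s_m$, the long-run clockwise displacement of the message per unit time;
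2. the *cost* $c_m$, the long-run number of successful jumps per unit time;
3. for $m=3$, the *attendance* $p$, the long-run fraction of meetings attended by the message.

## 3 Results: Speed and Cost with $m=3$ Walkers

We write $f\sim g$ when $f/g\to1$.

### 3.1 The discrete circle

**Theorem 3.1 (Speed and cost).** *Fix $\epsilon\in(0,1)$. Then $c_3=\epsilon s_3$ for every odd $N\ge 3$. As $N\to\infty$ through odd values,*
$$p\to\frac1{\sqrt3},\qquad s_3\sim\frac{\sqrt3\,(1-\epsilon)}{2\epsilon N},\qquad \frac{s_3}{s_2}=\frac{c_3}{c_2}\to\sqrt3 .$$

When $\epsilon=1/2$ the walkers are simple random walks and $s_2=1/(2N)$. In that case the limit is approached quickly.

**Theorem 3.2 (Finite circles).** *For $\epsilon=1/2$ and every odd $N\ge3$,*
$$3-\frac5{N^2}\le\Big(\frac{s_3}{s_2}\Big)^2\le3 .$$

### 3.2 The continuous circle

Here the speed and the attendance determine each other exactly.

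**Proposition 3.3 (Counting meetings).** *For all $N,v,r>0$ and $q\in(0,1]$, we have $c_m=(r/v)s_m$ for $m=2,3$, and*
$$s_2=\frac{qv^2}{2qv+(2-q)rN},\qquad s_3=\frac{3p\,qv^2}{3qv+(2-q)rN}.$$

For $m=2$ and $q=1$ this is the result of [3].

**Theorem 3.4 (Message speed).** *Fix $v,r>0$ and $q\in(0,1]$. As $N\to\infty$,*
$$p\to\frac{2-q}{\sqrt{3(3-3q+q^2)}},\qquad s_3\sim\frac{\sqrt3\,q}{\sqrt{3-3q+q^2}}\cdot\frac{v^2}{rN}.$$
*In particular, if $q=1$, then $p\to1/\sqrt3$ and $s_3/s_2=c_3/c_2\to\sqrt3$.*

The constant has a geometric meaning. Divide the sides of a triangle cyclically in the ratio $(1-q):1$, and join each division point to the opposite vertex. By Routh's theorem, the three lines enclose a fraction $A=q^2/(3-3q+q^2)$ of the area, so $s_3\sim\sqrt{3A}\,v^2/(rN)$. This inner triangle appears in the proof. For $q=1/2$ it is the familiar one-seventh triangle, and the constant is $\sqrt{3/7}$.

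**Speed vs. cost.** Neither the third walker nor the failures change the average distance $v/r$ travelled between successful jumps. The limiting gain $s_3/s_2$ rises from $\sqrt3$ to $2$ as $q$ decreases from $1$ to $0$. So the third walker helps most on unreliable links, and the first guess in the Introduction is correct only in the limit $q\downarrow 0$.

Since the underlying problem is conformally invariant, we also obtain a three-set counterpart of the commute time identity of [2]. No effective resistance appears in it.

**Corollary 3.5 (Tour time).** *Let $\Omega$ be a smooth Jordan domain whose boundary is cut by three distinct points into three arcs. Run a normally reflecting Brownian motion with generator $\frac12\nabla^2$ from a point of $\Omega$. A tour consists of waiting to hit the first arc, then the second, then the third. If $T_n$ is the time needed for $n$ consecutive tours, then*
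$$T_n/n\to2\,\mathrm{Area}(\Omega)\quad\text{a.s.}$$

## 4 Proofs

### 4.1 The triangle of gaps

This subsection serves both models. Put $\theta=1-q$ in the continuous case and $\theta=0$ in the discrete case.

**Ranks.** Lift the trajectories to paths $X^*_t(j)$ on the line. In the continuous case let $\ell=N$. In the discrete case let $\ell=2N$ and choose all $X_0^*(j)$ even, which is possible because $N$ is odd. In both cases, two walkers share a position exactly when their lifts agree modulo $\ell$, and they cannot pass each other without doing so.

List the points $X_t^*(j)+n\ell$, for $1\le j\le m$ and $n\in\mathbb Z$, in nondecreasing order as $Y_t(k)$, $k\in\mathbb Z$. Fix the numbering by requiring $\sum_{k=0}^{m-1}Y_t(k)=\sum_jX_t^*(j)$. The *rank* $K_t$ is the largest $k$ for which $Y_t(k)$ equals the lifted position of the message. Now $Y_t(k)-k\ell/m$ stays within $2\ell$ of the average of the $X_t^*(j)$, and that average is $o(t)$. Therefore
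$$K_t/t\to ms_m/\ell\quad\text{a.s.}\tag2$$

For the rest of this subsection $m=3$, and indices are read modulo 3. The gaps $G_t(k)=(Y_t(k+1)-Y_t(k))/\ell$ form a point $G_t$ of the triangle
$$\Delta=\{(g_0,g_1,g_2):g_k\ge0,\ g_0+g_1+g_2=1\}.$$
Its sides are $L_k=\{g_k=0\}$, and its corners are $z_k=L_k\cap L_{k+1}$.

Project $X^*_t/\ell$ orthogonally onto the plane $x_1+x_2+x_3=0$. The *grid* of lines $x_i-x_j\in\mathbb Z$ tiles this plane by equilateral triangles of area $1/(2\sqrt3)$. Reflection in a grid line leaves the gaps unchanged. We identify $\Delta$ with the tile $x_1\le x_2\le x_3\le x_1+1$. Then $G_t$ is the image of the projected point under the map $\Gamma$ that folds the plane onto $\Delta$. We use a complex coordinate centred at the centre of $\Delta$, in which $L_0,L_1,L_2$ are in counter-clockwise order.

In the continuous model, consider a meeting with $G_t\in L_k$. A message of rank $k$ moves to rank $k+1$. A message of rank $k+1$ falls to rank $k$ with probability $\theta$, and otherwise keeps its rank. A message of rank $k-1$ is unaffected. Call this $3\times3$ stochastic matrix $P_k$. It acts on row vectors, whose standard basis we denote by $e_0,e_1,e_2$. Since $\theta<1$, the powers $P_k^n$ converge to the matrix $\Pi_k$ given by
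$$e_{k-1}\Pi_k=e_{k-1},\qquad e_k\Pi_k=e_{k+1}\Pi_k=(1-\lambda)e_k+\lambda e_{k+1},\qquad\lambda=\frac1{1+\theta}.$$

In the discrete model, the message steps clockwise whenever some walker at its site does. Its next position is thus $Y_{t+1}(K_t)$, and
$$K_{t+1}=\min\{k\ge K_t:\ G_{t+1}(k)>0\}.\tag3$$
So every visit of $G_t$ to $L_k$, away from the corners, applies the matrix $P_k=\Pi_k$.

**A boundary value problem.** Let $B$ be a planar Brownian motion started at a point $z$ that is not a vertex of the grid. It a.s. never hits a vertex. Let $k_1,k_2,\dots$ be the indices of the sides visited by $\Gamma(B)$, with immediate repetitions deleted. We think of $B$ as running backwards in time, and for a probability vector $\mu$ we set
$$V=\lim_{n\to\infty}\mu\,\Pi_{k_n}\cdots\Pi_{k_1},\qquad u(z)=(u_0,u_1,u_2)(z)=E_z(V).$$
We also need the probability vector fixed by both $\Pi_k$ and $\Pi_{k+1}$, namely
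$$\beta_k=\frac{\theta^2e_k+\theta e_{k+1}+e_{k+2}}{1+\theta+\theta^2}.$$

**Lemma 4.1.** *The limit $V$ exists a.s. and does not depend on $\mu$. Moreover:*

*(i) The restriction of $u$ to $\Delta$ is harmonic in the interior and extends harmonically across each open side. On the open side $L_k$,*
$$u_k=\theta u_{k+1}\qquad\text{and}\qquad\partial u_{k-1}/\partial n=0 .$$

*(ii) There is $\gamma>0$ such that, as $z\to z_k$ in $\Delta$,*
$$|u(z)-\beta_k|+|z-z_k|\,|\nabla u(z)|=O(|z-z_k|^\gamma).$$

**Proof.** Let $\eta_k=(1-\lambda)e_k+\lambda e_{k+1}-e_{k-1}$. If the entries of $x$ sum to zero, then $x\Pi_k=-x_{k-1}\eta_k$. In particular $\eta_k\Pi_{k+1}=-(1-\lambda)\eta_{k+1}$ and $\eta_{k+1}\Pi_k=-\lambda\eta_k$. Hence
$$x\,\Pi_k\Pi_{k'}\Pi_k=\lambda(1-\lambda)\,x\Pi_k\qquad(k'\ne k).$$
So each *block* $k,k',k$ in the sequence contracts $\ell^1$ distances between probability vectors by a factor of at least 4. The remaining matrices do not increase these distances.

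Let $\rho_0$ be half the height of $\Delta$. Suppose $B$ starts at distance $\rho\le\rho_0/2$ from a vertex. With a probability $\delta>0$, which by scaling and rotation invariance is a constant, it makes a full turn around the vertex before reaching distance $2\rho$. During the turn $\Gamma(B)$ visits two sides alternately, which produces a new block. By recurrence there are a.s. infinitely many disjoint blocks. The images of the set of probability vectors under $\Pi_{k_n}\cdots\Pi_{k_1}$ are nested, so they shrink to a single point $V$.

For (i), let $V'$ be the value of $V$ for the path restarted at its exit from a small disc centred at $z$. If the disc misses the grid, then $V=V'$. So $u$ has the mean value property and is harmonic in each tile. If the disc meets the grid only in the open side $L_k$, then $V=V'$ or $V=V'\Pi_k$, and in both cases $V_{k-1}=V'_{k-1}$. Thus $u_{k-1}$ is harmonic across that side. It is also symmetric under reflection in the side, so its normal derivative vanishes.

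Next, $V_k=\theta V_{k+1}$ on the event $\{k_1=k\}$. This event has probability 1 when $z$ is on the open side $L_k$, and its probability tends to 1 as $z$ approaches a point of that side. Hence $u_k-\theta u_{k+1}$ vanishes continuously there, and it extends harmonically by odd reflection. The functions $u_{k-1}$, $u_k-\theta u_{k+1}$ and $u_0+u_1+u_2=1$ determine $u$ linearly, so (i) follows.

For (ii), suppose $|z-z_k|\le2^{-n}\rho_0$. Until $B$ reaches distance $\rho_0$ from $z_k$, only $\Pi_k$ and $\Pi_{k+1}$ occur, and both fix $\beta_k$. The path crosses $n$ dyadic annuli on the way. The number of disjoint blocks produced therefore dominates a Binomial$(n,\delta)$ variable, and
$$\|u(z)-\beta_k\|_1\le2(1-3\delta/4)^n.$$
This is the bound on $u-\beta_k$. It also holds for the extensions of $u$ across $L_k$ and $L_{k+1}$, because $\beta_k$ satisfies the linear constraint of both sides. Finally, the disc of radius $|z-z_k|/4$ about $z$ meets at most one grid edge. The interior gradient estimate for harmonic functions on this disc gives the bound on $\nabla u$. $\square$

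The next lemma is the central step. We write $\langle f\rangle$ for the average of $f$ over $L_0$.

**Lemma 4.2.** $\displaystyle p_\theta:=\langle u_0+u_1\rangle=\frac{1+\theta}{\sqrt{3(1+\theta+\theta^2)}}.$

**Proof.** Let $w_k$ be the harmonic conjugate of $u_k$ with $w_k(0)=0$. Put $F_k=u_k+iw_k$ and $\omega=e^{2\pi i/3}$. Then $w_0+w_1+w_2=0$, and by symmetry $F_{k+1}(\omega z)=F_k(z)$. By Lemma 4.1, each $F_k$ is continuous on $\Delta$ and analytic up to the open sides, with derivative $O(|z-z_j|^{\gamma-1})$ at each corner $z_j$. So Cauchy's theorem applies on $\partial\Delta$ and gives
$$\oint F_0\,dF_1=0\qquad\text{and}\qquad\oint F_0\,dz=0.\tag4$$

The real part of the first identity is $\oint u_0\,du_1=\oint w_0\,dw_1$. Along $L_k$ the vector $u$ stays on the line $\{x_k=\theta x_{k+1},\ \sum_j x_j=1\}$, and at $z_k$ it equals $\beta_k$. Hence $\oint u_0\,du_1$ is the signed area, in the first two coordinates, of the triangle $\beta_0\beta_1\beta_2$. This is Routh's triangle:
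$$\oint u_0\,du_1=\frac12\det(\beta_0,\beta_1,\beta_2)=\frac{(1-\theta^3)^2}{2(1+\theta+\theta^2)^3}=\frac{(1-\theta)^2}{2(1+\theta+\theta^2)}.$$

By the Neumann condition and the Cauchy–Riemann equations, $w_{k-1}$ equals a constant $h$ on $L_k$. By symmetry $h$ does not depend on $k$. So the vector $w$ also moves along a straight line on each side, and $w(z_k)=(h,h,h)-3he_{k+1}$. These three points span a triangle of signed area $9h^2/2$. Equating the two areas,
$$9h^2=\frac{(1-\theta)^2}{1+\theta+\theta^2}.\tag5$$

By symmetry, the second identity in (4) reads $\langle F_0\rangle+\omega\langle F_2\rangle+\omega^2\langle F_1\rangle=0$. Dividing by $\omega$,
$$\langle F_2\rangle-\tfrac12\langle F_0+F_1\rangle+\tfrac{i\sqrt3}2\langle F_1-F_0\rangle=0.$$
On $L_0$ we have $w_2=h$, $w_0+w_1=-h$ and $u_1-u_0=\frac{1-\theta}{1+\theta}(u_0+u_1)$. Taking imaginary parts therefore gives
$$\frac{1-\theta}{1+\theta}\,p_\theta=-\sqrt3\,h.$$
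Since $p_\theta\ge0$, the claim follows from (5). $\square$

**Passing to the limit.** Extend the stationary process to negative times, and write $W_t=(X_t,D_t)$. Let $P^{12}$ be the law of $W$ given that walkers 1 and 2 meet at time 0. Under $P^{12}$ these two start at a common uniform position with opposite directions, and walker 3 is independent and stationary. In the continuous model, every nonnegative path functional $f$ satisfies
$$E_\pi\sum_{t\in(0,1]:\ 1,2\text{ meet at }t}f(W_{t+\cdot})=\frac vN\,E^{12}f(W).\tag6$$
This is checked in the Appendix. In the discrete model the same identity holds with $1/(2N)$ in place of $v/N$, by elementary conditioning.

**Lemma 4.3.** *In both models, $p\to p_\theta$ as $N\to\infty$ with the other parameters fixed.*

**Proof.** Let $\sigma^2=(1-\epsilon)/\epsilon$ in the discrete case and $\sigma^2=v^2/r$ in the continuous case. Fix $T>0$, and let $T_N=T\ell^2/\sigma^2$, rounded down in the discrete case.

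Consider the conditional probability that the message attends a meeting at time 0, given $W$ and the rank at time $-T_N$. Let $f_N^-(W)$ and $f_N^+(W)$ be its minimum and maximum over that rank. By (6) and the symmetry between the three pairs of walkers,
$$E^{12}f_N^-\le p\le E^{12}f_N^+.\tag7$$

Choose the lifts so that the projected starting point lies on $L_0$. Each direction process is a reversible two-state Markov chain. By the functional central limit theorem, the projection of $X^*_{-t\ell^2/\sigma^2}/\ell$ converges in law under $P^{12}$ to a Brownian motion $B$ started uniformly on $L_0$. By Skorokhod's representation, we may assume that the convergence is a.s. uniform on $[0,T]$.

Let $k_1=0,k_2,\dots,k_n$ be the sides visited by $\Gamma(B)$ up to time $T$. Almost surely $B_T$ is off the grid, and the sets of times in $[0,T]$ that $\Gamma(B)$ spends on the three sides are disjoint and compact. For large $N$, the approximating path can touch a side only near the corresponding set of times.

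Also, by the strong Markov property, $B$ crosses the relevant grid line infinitely often immediately after each of its $n$ arrivals at a new side. The approximating path cannot cross a grid line without touching it. Hence, for large $N$, the law of the rank is transformed over $[-T_N,0]$ by a product
$$P_{k_n}^{j_n}\cdots P_{k_1}^{j_1},$$
in which every exponent tends to infinity with $N$. This product converges to $\Pi_{k_n}\cdots\Pi_{k_1}$.

The message attends the meeting exactly when $K_0\not\equiv2\pmod 3$. So $f_N^-$ and $f_N^+$ converge a.s. to the minimum and the maximum over $j$ of $1-(e_j\Pi_{k_n}\cdots\Pi_{k_1})_2$. By Lemma 4.1, both tend to $V_0+V_1$ as $T\to\infty$. Bounded convergence in (7) gives $p\to\langle u_0+u_1\rangle$. $\square$

### 4.2 The discrete circle

**Proof of Theorem 3.1.** A jump changes the direction of the message from $-1$ to $+1$, so
$$D_1(I_1)=D_1(I_0)+2\,\mathbb I_{\{I_1\ne I_0\}}.$$
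Taking expectations under $\pi$ gives $s_m=(1-2\epsilon)s_m+2c_m$, that is, $c_m=\epsilon s_m$. Since a jump requires a meeting, it follows that $s_3=O(1/N)$.

Define the following probabilities under $\pi$:

- $a$: the carrier points clockwise, and a walker two sites ahead points counter-clockwise;
- $b$: the carrier points counter-clockwise, and a walker two sites behind points clockwise;
- $d$: the carrier shares both its site and its direction with another walker;
- $\mu$: the carrier takes part in a meeting.

The carrier shares its site at time 1 exactly when one of the first three events occurs at time 0. The event and the partner are unique unless all three walkers are within distance 4 of each other, which has probability $O(N^{-2})$. So, up to errors $O(N^{-2})$, stationarity gives
$$\begin{aligned}
\mu+d&=a+b+d,\\
d&=2\epsilon(1-\epsilon)(a+b)+\big(1-2\epsilon(1-\epsilon)\big)d,\\
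c_3&=\epsilon^2a+(1-\epsilon)^2b+\epsilon(1-\epsilon)d,\\
\mu&=3p/(2N).
\end{aligned}$$

By (3) the rank never decreases, and it increases on the first event. Thus (2) gives $a\le3s_3/(2N)=O(N^{-2})$. The first two equations now show that $b$ and $d$ both equal $\mu+O(N^{-2})$. Therefore
$$\epsilon s_3=c_3=\frac{3(1-\epsilon)p}{2N}+O(N^{-2}).$$
Lemmas 4.2 and 4.3 with $\theta=0$ give $p\to1/\sqrt3$, and comparison with (1) completes the proof. $\square$

**Proof of Theorem 3.2.** We carry out the comparison of areas directly on the lattice.

For $\epsilon=1/2$, the projected walk moves to each of six neighbours with probability $1/8$, and otherwise stays put. Hence $x_t=NG_t$ is a reversible Markov chain on the triangular grid $\{x\in\mathbb Z_+^3:x_0+x_1+x_2=N\}$. We keep the names $L_k$ and $z_k$ for its sides and corners. Give the edges along the boundary the weight $C_{xx'}=1/2$, and all other edges the weight 1. In equilibrium, a step from $x$ to a neighbour $x'$ has probability $C_{xx'}/(4N^2)$.

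By (3), the pair $(x_t,K_t\bmod3)$ is also a Markov chain. A visit to a corner determines the rank modulo 3, so the invariant law is unique and hence rotation invariant. In this proof, $u(x)$ denotes the equilibrium conditional law of $K_t\bmod3$ given $x_t=x$. Then $u_k=0$ on $L_k$, and so $u(z_k)=e_{k+2}$.

Put $\alpha_k=e_{k+1}-e_k$. Stationarity gives
$$\mathcal Lu(x):=\sum_{x'}C_{xx'}\big(u(x')-u(x)\big)=4N^2E\big[e_{K_t}-e_{K_{t+1}};\,x_{t+1}=x\big]=-\sum_kf_k(x)\alpha_k.\tag8$$
Here $f_k(x)/(4N^2)$ is the probability that a step ends at $x$ and takes the rank past a value congruent to $k$. The function $f_k$ vanishes off $L_k$, so $\mathcal Lu_k=0$ off $L_k\cup L_{k-1}$. The sum $J=\sum_xf_k(x)$ does not depend on $k$. By (2) we have $3J/(4N^2)=3s_3/(2N)$, that is, $J=s_3/s_2$.

Write the values of $u$ at the two neighbours of $z_0=(0,0,N)$ as
$$u(1,0,N-1)=(y,0,1-y),\qquad u(0,1,N-1)=(0,y',1-y').$$

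**Lemma 4.4.** $J^2=3-\frac14y(y+2y')$.

**Proof.** For vectors whose entries sum to zero, put
$$\xi\wedge\xi'=\xi_0\xi_1'-\xi_1\xi_0'=\xi_2\xi_0'-\xi_0\xi_2'.$$
This form is rotation invariant, and $\alpha_0\wedge\alpha_1=1$. We normalize signed area so that a closed polygon with successive sides $\xi^1,\dots,\xi^n$ has area $\sum_{i<j}\xi^i\wedge\xi^j$. The last side may be omitted from this sum.

*The image of $u$.* Let $A(\tau)$ be the area of the image under $u$ of a small lattice triangle $\tau$. The boundary values of $u$ show that $\sum_\tau A(\tau)=1$. Let $A_\partial$ be the sum, over boundary edges, of $A(\tau)$ for the adjacent triangle.

At a vertex $x$, let $\xi^1,\xi^2,\dots$ be the differences $u(x')-u(x)$, with the neighbours $x'$ in counter-clockwise order. Put $S_j(x)=\sum_i\xi^i\wedge\xi^{i+j}$, where the index $i$ is cyclic only if $x$ is interior.

Each small triangle contributes its area to $S_1$ at each of its three vertices. Each interior edge contributes one term to $S_2$ at each endpoint, and these two terms add up to the sum of $A(\tau)$ over the two adjacent triangles. Therefore $\sum_xS_1=3$ and $\sum_xS_2=3-A_\partial$, so
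$$\sum_x\big(\tfrac23S_1(x)+\tfrac13S_2(x)\big)=3-\tfrac13A_\partial.\tag9$$

*The image of the conjugate.* Attach one outer face to each boundary edge. Define a function $w$ on the faces by requiring it to increase by $C_{xx'}(u(x')-u(x))$ when the edge $xx'$ is crossed counter-clockwise around $x$. This is consistent because $\mathcal Lu=0$ at interior vertices.

The values of $w$ around $x$ form a polygon, whose area we call $Q(x)$. At a boundary vertex the polygon is closed by the side $-\mathcal Lu(x)$. When the areas are summed, all sides cancel except these closing sides. By (8), they form the triangle with sides $J\alpha_0,J\alpha_1,J\alpha_2$, with its three corners cut off. Also by (8), $f_0(z_0)=y/2$ and $f_1(z_0)=(y+y')/2$. Hence
$$\sum_xQ(x)=J^2-3f_0(z_0)f_1(z_0)=J^2-\tfrac34y(y+y').\tag{10}$$

*Comparison.* Let $R=Q-\frac23S_1-\frac13S_2$. At an interior vertex, average the formula $Q=\sum_{i<j}\xi^i\wedge\xi^j$ over the six choices of first side. This gives $R=0$. At the corner $z_0$, and by symmetry at each corner,
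$$R=\big(\tfrac14-\tfrac23\big)\,\xi^1\wedge\xi^2=-\tfrac5{12}yy'.$$

It remains to treat the sides. Put $H_i=u_2(0,N-i,i)$. Let $U_i$ and $\tilde H_i$ be the values of $u_0$ and $u_2$ at $(1,N-i,i-1)$. At the vertex $(0,N-i,i)$ with $0<i<N$, the polygon has sides $\frac12\xi^1,\xi^2,\xi^3,\frac12\xi^4$ and a closing side. Here $\xi^1_0=\xi^4_0=0$, and $\mathcal Lu_2=0$ gives $\xi_2^1+\xi_2^4=-2(\xi_2^2+\xi_2^3)$. Consequently
$$\begin{aligned}
R&=\tfrac16\big[(\xi^1+\xi^4)\wedge(\xi^3-\xi^2)+2\,\xi^2\wedge\xi^3\big]\\
&=\tfrac13\big[(\tilde H_{i+1}-H_i)U_{i+1}-(\tilde H_i-H_i)U_i\big].
\end{aligned}$$
We have $\tilde H_1=H_0=0$, $\tilde H_N-H_N=-y$ and $U_N=y$. So the sum over $0<i<N$ equals
$$\tfrac13\sum_{i=1}^N(H_i-H_{i-1})U_i-\tfrac13y^2.$$
The term $(H_i-H_{i-1})U_i$ is $A(\tau)$ for the triangle on the $i$th edge of $L_0$. Adding the three sides and the three corners,
$$\sum_xR(x)=\tfrac13A_\partial-y^2-\tfrac54yy'.$$
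Together with (9) and (10), this proves the lemma. $\square$

As a check, solving (8) for $N=3$ gives $y=23/111$, $y'=47/111$ and $J=127/74\approx1.716$, which satisfy the identity.

Finally we bound $y$ and $y'$. The function $\phi=(2x_0+x_1)/N$ satisfies $\mathcal L\phi=0$ off $L_0\cup L_2$, and it dominates $u_0$ on $L_0\cup L_2$. By the maximum principle $u_0\le\phi$, so $y\le2/N$.

Likewise, $\psi=2(x_0+2x_1)/N$ satisfies $\mathcal L\psi=0$ off $L_1\cup L_2$. On $L_1$ we have $1-u_2=u_0\le\phi=\psi$, and on $L_2$ we have $\psi\ge1$. Hence $1-u_2\le\psi$ everywhere, so $y'\le4/N$. Lemma 4.4 now gives $0\le3-J^2\le5/N^2$. $\square$

### 4.3 The continuous circle

**Proof of Proposition 3.3.** We work under $\pi$. The direction $D_t(I_t)$ changes from $+1$ to $-1$ only when the carrier reverses. It changes from $-1$ to $+1$ when the carrier reverses or the message jumps. The two kinds of change have equal mean rates, so
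$$c_m=r\,P_\pi(D_0(I_0)=1)-r\,P_\pi(D_0(I_0)=-1)=rs_m/v.$$

Let $a$ and $b$ be the mean rates of meetings at which the message arrives moving clockwise and counter-clockwise, respectively. Then $c_m=qb$. The rank rises by one at each meeting of the first kind. It falls by one at each meeting of the second kind at which the transmission fails. So (2) gives $a-(1-q)b=ms_m/N$, and
$$a+b=s_m\Big(\frac mN+\frac{(2-q)r}{qv}\Big).$$
By (6), each pair meets at rate $v/N$. Thus $a+b=v/N$ when $m=2$, and $a+b=3pv/N$ when $m=3$. Solving for $s_m$ gives both formulas. $\square$

**Proof of Theorem 3.4.** With $\theta=1-q$ we have $1+\theta=2-q$ and $1+\theta+\theta^2=3-3q+q^2$. Lemmas 4.2 and 4.3 give the limit of $p$. The remaining claims follow by substituting it into Proposition 3.3. $\square$

## A Appendix

### A.1 Proof of Proposition 2.1

For $q=1$, Theorem 2.2(iii) of [3] states that the law of $\Phi_t$ converges to its invariant law in total variation, uniformly in the initial state. Choose $t$ so that, for $q=1$, the laws of $\Phi_t$ from any two initial states have common mass at least $3/4$. Choose $n$ so that the walkers make more than $n$ reversals by time $t$ with probability at most $1/4$.

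The carrier must reverse between any two jumps. So, when there are at most $n$ reversals, the message with $q=1$ jumps at most $n+1$ times. The message with parameter $q$ then follows the same path with conditional probability at least $q^{n+1}$. Hence, for parameter $q$, any two laws of $\Phi_t$ have common mass at least $q^{n+1}/4$.

The time-$t$ kernel is therefore a strict contraction in total variation. Its unique invariant law $\pi$ is invariant at all times, since the kernels commute. The marginal of $(X,D)$ is uniform, because that is the unique invariant law of the walkers [3, Proposition 2.1]. The successive path segments of length $t$ form a uniformly ergodic chain. The strong law for that chain gives the stated limits, the counts being integrable by (6). $\square$

### A.2 Proof of (6)

Condition on all the direction processes and on all initial positions except $x=X_0(2)$, which remains uniform. Walkers 1 and 2 share a position at time $t$ exactly when $x=g(t)$ modulo $N$, where
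$$g(t)=X^*_t(1)-v\int_0^tD_{t'}(2)\,dt'.$$
The function $g$ is piecewise linear, with $|g'(t)|=2v\,\mathbb I_{\{D_t(1)\ne D_t(2)\}}$. Changing variables from $x$ to $t$ on each piece, the left side of (6) becomes
$$\frac{2v}N\int_0^1E\Big[\mathbb I_{\{D_t(1)\ne D_t(2)\}}\,f(W_{t+\cdot})\big|_{x=g(t)}\Big]dt.$$
By stationarity, the expectation equals $\frac12E^{12}f(W)$ for every $t$. $\square$

### A.3 Proof of Corollary 3.5

For a path in $\Delta$, let $\nu_T$ be the largest $n$ for which there are times $0\le t_0\le\dots\le t_{n-1}\le T$ with the path in $L_i$ at time $t_i$. Starting from a side other than $L_0$ changes this count by at most 2.

Apply this to the stationary discrete gap process with $\epsilon=1/2$, with time speeded up by $\ell^2=4N^2$. By (3), the count is within 2 of the increase in rank. Its mean is therefore $3JT+O(1)$, uniformly in $N$ and $T$. By Theorem 3.2, $J\to\sqrt3$.

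As in Lemma 4.3, these counts converge in law to the count for $\Gamma(B)$, with $B$ started uniformly in $\Delta$. They are also uniformly integrable. Indeed, each tour requires a displacement of fixed size. By Kolmogorov's inequality, this takes at least a fixed rescaled time with conditional probability at least $1/2$, for all large $N$. Hence $E\nu_T=3\sqrt3\,T+O(1)$ for $\Gamma(B)$.

The quantity $\nu_T+2$ is subadditive over adjacent time intervals, and $\Gamma(B)$ is ergodic. Kingman's theorem gives $\nu_T/T\to3\sqrt3$ a.s. This extends to every interior starting point, since the law at time 1 has a density. The long-run time per tour in $\Delta$ is thus $1/\sqrt3=2\,\mathrm{Area}(\Delta)$. By reflection symmetry, the same holds for the opposite cyclic order.

Now map $\Delta$ conformally onto $\Omega$ by a map $\varphi$ taking the sides to the arcs. Normally reflecting Brownian motion is conformally invariant (see, e.g., [1]): the process in $\Omega$ is $\varphi(\Gamma(B))$, run with the clock $\int_0^t|\varphi'(\Gamma(B_{t'}))|^2dt'$. By the ergodic theorem, this clock is a.s. asymptotic to $t\,\mathrm{Area}(\Omega)/\mathrm{Area}(\Delta)$, and the claim follows. $\square$
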